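\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,mathtools,amsthm,microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VN}{V_\mathrm{N}}
\newcommand{\xid}{\xi_\mathrm{d}}
\newcommand{\yd}{y_\mathrm{d}}
\newcommand{\Dr}{\mathcal{D}_r}
\newcommand{\Pset}{\mathcal{P}_r}

\title{\bf Tube-based stability of Lyapunov redesign tracking control --\\ A short proof via the exit time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Considering Lyapunov redesign for a system in Byrnes-Isidori form with input-to-state stable internal dynamics, we give a short proof of the tracking theorem of Tietze, Wulff and Reger under its original assumptions.
The control gain dominates the matched perturbation only on a bounded open set of external states and a sufficiently large sublevel set of internal states.
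The theorem states that, if a precomputed tube along the reference fits into the first set, solutions that start in the tube and in the second set remain there for all time.
The original proof combines a comparison lemma with a compactness argument that keeps the solution at a positive distance from the boundary.
We replace both by two sign checks, which locate the state at a potential exit time.
\end{abstract}

\section{Introduction}
Lyapunov redesign, \cite{Gut1979}, \cite{CorL1981}, makes a nominal controller robust by adding a term that counteracts a matched perturbation in the derivative of the nominal Lyapunov function, see Section~14.2 of \cite{Kha2002}.
If the perturbation is bounded only on part of the state space, the analysis must resolve a circularity: the Lyapunov estimate confines the state, but it is valid only while the state is confined.
For nonconstant references, Tietze, Wulff and Reger \cite[Theorem~4]{TieWR2025} resolve it by bounding the distance between a moving tube and the boundary of the region of validity.
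Theirs is the only proof of that theorem known to us.
A related result for polyhedral tubes and linear nominal error dynamics, without internal dynamics, is obtained in \cite[Lemma~1]{LaiCYY2026} from Hoffman's error bound and Gronwall's inequality.

\textbf{Contribution:}
We prove the theorem of \cite{TieWR2025} at full strength without estimating any distance.
If the solution lies in the region of validity before a time $T$, two sign checks show that it lies there at $T$ as well.
Hence there is no first exit time.
Beyond calculus, only the existence and continuation of solutions are used.
The theorem, and the idea of following the solution until it leaves the region, are due to \cite{TieWR2025}.
The individual techniques are classical.
Reasoning at the first exit time is known as the bootstrap principle \cite[Section~1.3]{Tao2006} or real induction, which is applied to invariant sets in \cite{GhoS2021}.
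The first sign check is the usual argument for barrier functions, as in the proof of \cite[Theorem~1]{MagS2019}, and the second is the usual argument for sublevel sets of Lyapunov functions, \cite{Kha2002}, \cite{SonW1995}.
Our contribution is the observation that, applied at the exit time, they make the geometric part of the original proof unnecessary.

\textbf{Structure:}
Section~\ref{sec:problem} collects the assumptions.
Section~\ref{sec:main} derives the Lyapunov estimates, proves the theorem and recovers its corollaries.
An example follows in Section~\ref{sec:example}.

\section{Problem Definition}\label{sec:problem}
We adopt the setting of \cite{TieWR2025}, writing $\Vert\cdot\Vert$ for the Euclidean norm.
The process is
\begin{subequations}\label{eq:system}
\begin{align}
	\dot\xi &= A\,\xi + B\big(a(\xi,\eta) + b(\xi,\eta)\,u + \Delta(\xi,\eta,t)\big), \\
	\dot\eta &= q(\xi,\eta),
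\end{align}
\end{subequations}
with states $\xi(t)\in\R^{n_\xi}$ and $\eta(t)\in\R^{n_\eta}$, initial state $(\xi_0,\eta_0)$, scalar input $u$, output $y=\xi_1$, and a Brunovsk\'y pair $(A,B)$.
Here, $a$ and $b$ are continuous with $|b|\geq b_0>0$, and $q$ is locally Lipschitz.
In the usual sense of \cite{Kha2002}, $\Delta$ is piecewise continuous in $t$ and locally Lipschitz in the state.

Input-to-state stability of the internal dynamics is expressed, as in \cite{SonW1995}, by a continuously differentiable function $V_\eta$ with
\begin{subequations}\label{eq:iss}
\begin{gather}
	\alpha_1(\Vert\eta\Vert) \leq V_\eta(\eta) \leq \alpha_2(\Vert\eta\Vert), \label{eq:iss_norm}\\
	\frac{\partial V_\eta}{\partial\eta}\,q(\xi,\eta) \leq -\alpha_3(\Vert\eta\Vert)
	\quad\text{if}\quad \Vert\eta\Vert\geq\gamma(\Vert\xi\Vert), \label{eq:iss_derivative}
\end{gather}
\end{subequations}
where $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ and $\alpha_3,\gamma\in\mathcal{K}$.
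Given $r>0$, let $\Dr$ be an open subset of $\{\xi\in\R^{n_\xi} \mid \Vert\xi\Vert\leq r\}$, and let
\begin{align}\label{eq:P}
	\Pset \coloneqq \big\{\eta\in\R^{n_\eta} \,\big|\, V_\eta(\eta)<c_r\big\},
	\qquad c_r\geq\alpha_2\big(\gamma(r)\big).
\end{align}
The set $\Omega\coloneqq\Dr\times\Pset$ is open, and it is bounded due to \eqref{eq:iss_norm}.
A bound $\delta\geq0$ of the perturbation is assumed only on this set:
\begin{align}\label{eq:perturbation}
	|\Delta(\xi,\eta,t)|\leq\delta \quad\text{for all } (\xi,\eta)\in\Omega,\ t\geq0.
\end{align}
The reference $\yd$ is $n_\xi$ times continuously differentiable and bounded together with these derivatives.
The desired state $\xid\coloneqq[\yd,\dot y_\mathrm{d},\dots,\yd^{(n_\xi-1)}]^\top$ takes values in $\Dr$, and $\bar\xi\coloneqq\xi-\xid$ is the tracking error.
For $n_\eta=0$, all statements about $\eta$ are omitted and $\Omega=\Dr$.

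\section{Main Results}\label{sec:main}
We first recall the controller and derive one estimate for each part of the state.
We then prove the theorem and specialise it to constant references.

\subsection{Control Design and Closed Loop}
Let the nominal feedback $v_\mathrm{N}$ be locally Lipschitz, and let $\VN$ be continuously differentiable such that, on $\R^{n_\xi}$,
\begin{subequations}\label{eq:nominal}
\begin{gather}
	\bar\alpha_1(\Vert\bar\xi\Vert)\leq\VN(\bar\xi)\leq\bar\alpha_2(\Vert\bar\xi\Vert), \label{eq:nominal_norm}\\
	\frac{\partial\VN}{\partial\bar\xi}\big(A\,\bar\xi+B\,v_\mathrm{N}(\bar\xi)\big)\leq-\bar\alpha_3(\Vert\bar\xi\Vert), \label{eq:nominal_derivative}
\end{gather}
\end{subequations}
where $\bar\alpha_1,\bar\alpha_2\in\mathcal{K}_\infty$ and $\bar\alpha_3\in\mathcal{K}$.\footnote{The minus sign in \eqref{eq:nominal_derivative} is missing from (7b) of \cite{TieWR2025}. This is a misprint, since the subsequent estimates there use it.}
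The control law is
\begin{gather*}
	u=b^{-1}(\xi,\eta)\big(-a(\xi,\eta)+\yd^{(n_\xi)}+v_\mathrm{N}(\bar\xi)+v_\mathrm{L}(\bar\xi)\big),\\
	v_\mathrm{L}(\bar\xi)=-\rho\,\mathrm{sat}\big(\rho\,\mu^{-1}w(\bar\xi)\big),
	\qquad w(\bar\xi)=\frac{\partial\VN}{\partial\bar\xi}\,B,
\end{gather*}
with $\rho\geq\delta$, $\mu>0$ and $\mathrm{sat}(s)=\max\{-1,\min\{1,s\}\}$.
Using $\dot\xi_\mathrm{d}=A\,\xid+B\,\yd^{(n_\xi)}$, we obtain the closed loop
\begin{subequations}\label{eq:closed_loop}
\begin{align}
	\dot{\bar\xi}&=A\,\bar\xi+B\big(v_\mathrm{N}(\bar\xi)+v_\mathrm{L}(\bar\xi)+\Delta(\xi,\eta,t)\big),\\
	\dot\eta&=q(\xi,\eta).
\end{align}
\end{subequations}
Its right-hand side is measurable in time, continuous in the state and bounded on compact sets, so that Lemma~\ref{lem:continuation} in the Appendix applies.
Since $w$ need not be Lipschitz, we do not presume uniqueness and consider every maximal solution.
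Along a solution, we abbreviate $\VN(t)=\VN(\bar\xi(t))$ and $V_\eta(t)=V_\eta(\eta(t))$.
The former is locally absolutely continuous.
The latter is continuously differentiable because $q$ is continuous.

For the external state, we repeat the computation from Section~14.2 of \cite{Kha2002}.
On $\Omega$, we have $|\Delta|\leq\rho$, so that, with $z\coloneqq\rho\,|w|$,
\begin{align*}
	w\,(v_\mathrm{L}+\Delta)\leq-z\min\{1,z/\mu\}+z=\max\{0,\,z-z^2/\mu\}\leq\mu/4.
\end{align*}
Adding \eqref{eq:nominal_derivative} and using $\Vert\bar\xi\Vert\geq\bar\alpha_2^{-1}(\VN)$ gives, for almost all $t$,
\begin{align}\label{eq:external}
	\dot V_\mathrm{N}(t)\leq-h\big(\VN(t)\big)+\mu/4
	\quad\text{if}\quad \big(\xi(t),\eta(t)\big)\in\Omega,
\end{align}
where $h\coloneqq\bar\alpha_3\circ\bar\alpha_2^{-1}$ is increasing.

For the internal state, $\eta\notin\Pset$ implies $\alpha_2(\Vert\eta\Vert)\geq c_r\geq\alpha_2(\gamma(r))$ by \eqref{eq:iss_norm} and \eqref{eq:P}, and thus $\Vert\eta\Vert\geq\gamma(r)>0$.
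Hence \eqref{eq:iss_derivative} gives, for every $t$,
\begin{align}\label{eq:internal}
	\dot V_\eta(t)<0 \quad\text{if}\quad \eta(t)\notin\Pset \ \text{ and } \ \Vert\xi(t)\Vert\leq r.
\end{align}

\subsection{Tracking via the Exit Time}
Given $c_0\geq0$, define the level $\nu:[0,\infty)\to[0,\infty)$ as in \cite{TieWR2025} by\footnote{The right-hand side is continuous, decreasing, positive at $\nu=0$ and at most $\mu/4$. Thus, the solution is unique in forward time, satisfies $0\leq\nu(t)\leq c_0+\mu t/4$, and exists for all $t\geq0$.}
\begin{align}\label{eq:nu}
	\dot\nu=-h(\nu)+\mu/4,\qquad\nu(0)=c_0.
\end{align}
The tube, denoted by $\mathcal{V}_{\xid,\mu,c_0}$ in \cite{TieWR2025}, has the cross-sections
\begin{align*}
	\mathcal{V}(t)\coloneqq\big\{\xi\in\R^{n_\xi}\,\big|\,\VN\big(\xi-\xid(t)\big)\leq\nu(t)\big\}.
\end{align*}

\begin{thm}[{\cite[Theorem~4]{TieWR2025}}]\label{thm:main}
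Under the assumptions above, suppose that $\mu>0$ and $c_0\geq0$ satisfy
\begin{align}\label{eq:tube_condition}
	\bigcup_{t\geq0}\mathcal{V}(t)\subseteq\Dr.
\end{align}
Then every maximal solution of \eqref{eq:closed_loop} with $(\xi_0,\eta_0)\in\mathcal{V}(0)\times\Pset$ exists on $[0,\infty)$, and
\begin{align}\label{eq:bound}
	\big(\xi(t),\eta(t)\big)\in\mathcal{V}(t)\times\Pset\quad\text{for all } t\geq0.
\end{align}
\end{thm}

\begin{proof}
Let $[0,\omega)$ be the domain of the solution, and let $T\in(0,\omega)$ be any time such that the solution lies in $\Omega$ on $[0,T)$.
We show that i)~$\xi(T)\in\mathcal{V}(T)$ and ii)~$\eta(T)\in\Pset$.

i) Since $\VN(0)\leq\nu(0)$, continuity provides a last time $s\in[0,T]$ with $\VN(s)\leq\nu(s)$.
On $(s,T)$, we have $\VN>\nu$, so \eqref{eq:external} and \eqref{eq:nu} give $\dot V_\mathrm{N}-\dot\nu\leq h(\nu)-h(\VN)\leq0$ almost everywhere.
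Hence $\VN(T)-\nu(T)\leq\VN(s)-\nu(s)\leq0$.

ii) If $\eta(T)\notin\Pset$, then $V_\eta(t)<c_r\leq V_\eta(T)$ for all $t<T$, so $\dot V_\eta(T)\geq0$.
This contradicts \eqref{eq:internal}, as $\Vert\xi(T)\Vert\leq r$ by continuity.

The solution starts in the open set $\Omega$.
If it left $\Omega$, there would be a first time $T>0$ at which it is outside, whereas i), ii) and \eqref{eq:tube_condition} place it in $\mathcal{V}(T)\times\Pset\subseteq\Omega$.
Thus it stays in the bounded set $\Omega$, and $\omega=\infty$ by Lemma~\ref{lem:continuation}.
Now i) and ii) apply to every $T>0$, which yields \eqref{eq:bound}.
\end{proof}

Practical tracking follows as in \cite{TieWR2025}.
Given a precision $r_\infty>0$, suppose in addition that $\mu<4\,h(\bar\alpha_1(r_\infty))$.
Then $\dot\nu$ is bounded above by a negative constant while $\nu\geq\bar\alpha_1(r_\infty)$.
Therefore, $\nu$ stays below this level after a finite time, and \eqref{eq:bound} and \eqref{eq:nominal_norm} give $\Vert\bar\xi(t)\Vert\leq r_\infty$ from then on.

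\begin{rem}[Comparison with the Original Proof]
The proof in \cite{TieWR2025} estimates the solution on the half-open interval $[0,T)$ and therefore needs margins that are uniform in $t<T$.
It uses
\begin{itemize}
	\item[a)] a general comparison lemma for scalar equations with unique solutions,
	\item[b)] the distance between the boundaries of $\mathcal{V}(t)$ and $\Dr$ and its continuity in $t$, which rests on the sublevel sets of $\VN$ varying continuously with the level,
	\item[c)] the extreme value theorem and the Lebesgue number lemma, to bound this distance from below, and
	\item[d)] a resulting radius $r_\mathrm{m}<r$ and the estimate $V_\eta\leq\max\{V_\eta(\eta_0),\alpha_2(\gamma(r_\mathrm{m}))\}<c_r$.
\end{itemize}
Step~i) proves the required instance of a) directly, which is immediate because $h$ is monotone.
Items b) and c) have no counterpart here, since the non-strict inequality $\VN\leq\nu$ holds at $T$ itself.
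Item d) is avoided because \eqref{eq:internal} is strict even for the full radius $r$.
\end{rem}

\begin{rem}[Finite Horizon]
Steps i) and ii) do not use \eqref{eq:tube_condition}.
If $\mathcal{V}(t)\subseteq\Dr$ is known only for $t\leq T_\mathrm{f}$, the last paragraph of the proof still excludes an exit in $[0,T_\mathrm{f}]$.
Thus $\omega>T_\mathrm{f}$, and the inclusion in \eqref{eq:bound} holds on $[0,T_\mathrm{f}]$, cf.\ \cite[Remark~7]{TieWR2025}.
\end{rem}

A criterion that does not require solving \eqref{eq:nu} uses the tube of constant level, $\mathcal{W}(t)\coloneqq\{\xi\in\R^{n_\xi}\mid\VN(\xi-\xid(t))\leq c_0\}$.

\begin{corollary}[{\cite[Corollary~6]{TieWR2025}}]\label{cor:static}
Theorem~\ref{thm:main} remains valid if \eqref{eq:tube_condition} is replaced by $h(c_0)\geq\mu/4$ and $\mathcal{W}(t)\subseteq\Dr$ for all $t\geq0$.
\end{corollary}
\begin{proof}
We have $\nu(0)=c_0$, and $\dot\nu\leq0$ whenever $\nu>c_0$.
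As in step~i), $\nu\leq c_0$.
Hence $\mathcal{V}(t)\subseteq\mathcal{W}(t)$, which implies \eqref{eq:tube_condition}.
\end{proof}

\subsection{Special Case: Set-Point Tracking}
For a constant reference, $\mathcal{W}(t)=\mathcal{V}(0)$ for all $t\geq0$.
Corollary~\ref{cor:static} then involves a single cross-section.

\begin{corollary}[{\cite[Corollary~10]{TieWR2025}}]
If $\xid$ is constant, Theorem~\ref{thm:main} remains valid with \eqref{eq:tube_condition} replaced by $h(c_0)\geq\mu/4$ and $\mathcal{V}(0)\subseteq\Dr$.
\end{corollary}

\section{Illustrative Example}\label{sec:example}
Take the scalar states $\xi$ and $\eta$ with
\begin{align*}
	\dot\xi=u+\tfrac12\,\sigma(t)\,\xi^2\eta,\qquad\dot\eta=-\eta+\xi,
\end{align*}
where the unknown signal $\sigma$ is piecewise continuous and $|\sigma|\leq1$.
Conditions \eqref{eq:iss} hold for $V_\eta=\eta^2/2$, $\alpha_1(s)=\alpha_2(s)=\alpha_3(s)=s^2/2$ and $\gamma(s)=2s$.
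With $r=1$, $\Dr=(-1,1)$ and $c_r=2$, we obtain $\Pset=(-2,2)$, and \eqref{eq:perturbation} holds for $\delta=1$.
The nominal design $v_\mathrm{N}=-\bar\xi$, $\VN=\bar\xi^{\,2}$ satisfies \eqref{eq:nominal} with $\bar\alpha_1(s)=\bar\alpha_2(s)=s^2$ and $\bar\alpha_3(s)=2s^2$.
For $\rho=1$, $\mu=0.08$ and $c_0=0.26$, the level is $\nu(t)=0.01+0.25\,e^{-2t}$.

Let $\yd(t)=0.9\,(1-e^{-t})$.
Since $\sqrt{\nu(t)}<0.1+0.5\,e^{-t}$, we have
\begin{align*}
	|\yd(t)|+\sqrt{\nu(t)}<1-0.4\,e^{-t}<1,
\end{align*}
which is \eqref{eq:tube_condition}.
Whenever $\xi_0^2\leq0.26$ and $|\eta_0|<2$, Theorem~\ref{thm:main} therefore gives $|\xi(t)-\yd(t)|\leq\sqrt{\nu(t)}$ and $|\eta(t)|<2$ for all $t\geq0$.
Here the upper edge of the tube converges to the boundary of $\Dr$, and $\dot V_\mathrm{N}$ may jump together with $\sigma$.
Neither feature requires separate treatment in the proof.

\section*{Appendix}
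A solution of $\dot x=f(x,t)$ is a locally absolutely continuous function that satisfies the equation almost everywhere.
It is maximal if it cannot be extended to the right.
The following textbook result is also used, implicitly, in \cite{TieWR2025}.

\begin{lemma}[{Existence and Continuation \cite[Section~I.5]{Hal1980}}]\label{lem:continuation}
Let $f:\R^n\times[0,\infty)\to\R^n$ be continuous in $x$, measurable in $t$ and bounded on compact sets.
Then every initial state admits a solution, and every solution extends to a maximal one, whose domain is an interval $[0,\omega)$.
If a maximal solution is bounded, then $\omega=\infty$.
\end{lemma}

\end{document}
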